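# Two Extra Cards Suffice for Differentially Private Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eriguchi, Shinagawa and Murakami (FUN 2024) introduced differentially private card-based protocols for the sum of $n$ bits. Their protocol with error independent of $n$ uses $n+O(\epsilon^{-5}\ln\delta^{-1})$ cards and has mean squared error $O(\epsilon^{-4}\ln\delta^{-1})$. We determine the minimum number of cards when each party submits one card, arbitrary shuffles are allowed, and there are no private operations. With only $n+2$ cards, we approximate the geometric mechanism to any precision under pure differential privacy, which gives error $O(\epsilon^{-2})$. With $n+1$ cards, the error is at least $(1-n\delta)n^2/4$. For $5/\sqrt n\le\epsilon\le1$, our protocol takes $\tilde O(n/\epsilon)$ shuffles, and every purely private $(n+2)$-card protocol with error at most $n/8$ needs $\Omega(n/\epsilon)$ shuffles. We further show that $n+4$ cards approximate every mechanism with a finite range, although inefficiently, and that $n+2$ cards do not. For the sum, $n+10$ cards suffice even if only pile-scramble shuffles are available.

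**Keywords and phrases** Card-based cryptography, Differential privacy, Card-minimal protocols, Lower bounds

## 1 Introduction

Card-based protocols [4] carry out secure computation with a physical deck, so that participants can see why their inputs remain hidden. A central question in the area is how few cards a task requires (e.g., [9, 12]).

The usual encoding spends two cards on each bit. With it, $2n+6$ cards suffice for any Boolean function of $n$ bits [14], and $2n+2$ cards suffice for any symmetric function [14, 15]. One card per bit is much harder to work with. Niemi and Renvall [13] copy a single face-down card with small leakage by using many additional cards, and Mizuki and Shizuya [11] proved that perfectly secret copying is impossible.

Differential privacy [5] permits a controlled amount of leakage. Eriguchi, Shinagawa and Murakami [6] brought this notion to card-based cryptography and gave three protocols for the binary sum with one card per input. Their first protocol adds hypergeometric noise. It requires $\delta>0$ and has mean squared error (MSE) $O(\epsilon^{-4}\ln\delta^{-1})$. The other two achieve $\delta=0$ through Randomized Response, with MSE $O(\epsilon^{-2}n)$. A trusted curator would instead run the geometric mechanism [7], which has $\delta=0$ and the optimal MSE $O(\epsilon^{-2})$.

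In all three protocols, supplementary cards hold the noise, so stronger privacy calls for a larger deck. No lower bound is given in [6]. This leaves open whether the number of supplementary cards has to grow at all.

### 1.1 Our Results

We work in the model of [11], and each party submits a single card at the start, as in the first protocol of [6]. There are no private operations. All our lower bounds refer to this setting. In particular, they do not cover protocols that recycle cards between submissions [10].

**The sum needs exactly two supplementary cards.** One ♡ and one ♣ suffice to approximate the geometric mechanism arbitrarily well with $\delta=0$, for all $n$ and $\epsilon>0$ (Theorem 3 and Corollary 4). With at most one supplementary card, the MSE is at least $(1-n\delta)n^2/4$ (Proposition 8). For $\delta\ll1/n$, this is essentially the error of always answering $n/2$.

**The number of shuffles is nearly optimal.** We use far more shuffles than the first protocol of [6], but pure privacy forces this. For $\delta=0$ and MSE at most $n/8$, a protocol with $h$ supplementary cards needs $n/(2h)$ shuffles. For $h=2$ it needs $n/(17\epsilon)$ shuffles (Theorem 9). Our protocol matches the latter bound up to a polylogarithmic factor when $5/\sqrt n\le\epsilon\le1$.

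**Four supplementary cards are universal, and two are not.** Every mechanism with a finite range can be approximated with $n+4$ cards and arbitrarily little additional leakage (Theorem 7). This includes statistically secure computation of every Boolean function. The number of shuffles in this construction is doubly exponential in $n$. In contrast, for even $n$, a noisy parity cannot be approximated arbitrarily well at its own privacy level with $n+2$ cards (Theorem 11). We leave open whether three supplementary cards are universal.

These protocols use non-uniform shuffles, as do the card-minimal protocols of [9]. For the sum, eight more cards allow us to use only pile-scramble shuffles of two piles (Theorem 12).

**Table 1** Protocols for the binary sum. Our rows assume $1/n\le\epsilon\le1$.

| Protocol | $\delta$ | MSE | # cards | # shuffles |
|---|---|---|---|---|
| Hypergeometric [6] | $>0$ | $O(\epsilon^{-4}\ln\delta^{-1})$ | $n+O(\epsilon^{-5}\ln\delta^{-1})$ | 2 (complete) |
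| Randomized Response [6], with private reveals | $0$ | $O(\epsilon^{-2}n)$ | $O(\epsilon^{-1}n)$ | $n$ or 1 (complete) |
| Section 3 | $0$ | $\le3\epsilon^{-2}$ | $n+2$ | $\tilde O(\epsilon^{-1}n)$ (non-uniform) |
| Section 6 | $0$ | $O(\epsilon^{-2})$ | $n+10$ | $\mathrm{poly}(n)$ (pile-scramble) |

### 1.2 Overview of Our Techniques

#### 1.2.1 Our Protocol Based on Sorting

We place the inputs between a ♡ on the left and a ♣ on the right, and repeat one move. A card is drawn from a secret position and shown. It goes back to the left end if it is ♡ and to the right end if it is ♣.

Suppose that an inner card is drawn with a small probability $\eta$. By the coupon collector argument familiar from card shuffling [2], the row is sorted after about $(n/\eta)\ln n$ moves. Each move, however, reveals information of order only $\eta^2$. The total leakage therefore vanishes as $\eta\to0$, and a public stopping rule makes this a worst-case guarantee. On a sorted row, the same move performs a binary search for a sample of the geometric mechanism. The noise is never stored in cards.

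#### 1.2.2 Our Protocol Based on a Hidden Bit

The same gap between $\eta$ and $\eta^2$ lets an input card act on a hidden bit while remaining almost unobserved. This resembles weak measurement in quantum mechanics, whose connection to differential privacy is studied in [1]. In the spirit of bounded-width computation [3], we read the inputs repeatedly to give the hidden bit any sufficiently small input-dependent bias. Many such biased coins together convey one sample of the target mechanism.

#### 1.2.3 Our Lower Bounds

If the supplementary cards are ♡ and ♣, then the deck contains only one ♡ on the all-zero input and only one ♣ on the all-one input. We follow these two cards through the runs of equal suits in a transcript. This shows that the two extreme inputs control what a protocol can learn about every other input.

## 2 Preliminaries

**Notations.** For $x\in\{0,1\}^n$, let $|x|=\sum_i x_i$. We write $\mathbf 0$ and $\mathbf 1$ for the constant inputs. Two inputs are *neighboring* if they differ in one coordinate. The notation $\tilde O$ hides polylogarithmic factors.

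We use the chain rule and convexity of the Kullback–Leibler divergence $\mathrm{KL}$, and Pinsker's inequality. We also use Hoeffding's maximal inequality [8]: partial sums $S_k$ of independent $\pm1$ variables satisfy
$$\Pr\Big[\max_{k\le T}|S_k-\mathbb E S_k|\ge u\Big]\le2\exp\big(-u^2/(2T)\big).$$

### 2.1 Card-based Protocols

**Card.** Cards have suit ♣ $=0$ or ♡ $=1$ and identical backs. Cards of the same suit cannot be told apart.

**Shuffle.** A shuffle applies a secret permutation, drawn afresh from a public distribution. A *complete shuffle* permutes a set of cards uniformly. A *pile-scramble shuffle* uniformly permutes piles of equal size.

**Protocol.** Initially, there are $n$ face-down *main cards* $x_1,\dots,x_n$ and $h$ *supplementary cards* of public suits. An action is a shuffle, a public rearrangement, or a *turn*, which shows one card to everybody and puts it face down again. The *transcript* consists of any public coins, which are tossed at the start, followed by the suits shown. The transcript so far determines the next action and, at the end, the output $\Pi(x)$. The number of actions is bounded.

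We write $\#\mathsf{Card}(\Pi)=n+h$, and $\#\mathsf{Shuffle}(\Pi)$ for the maximum number of shuffles. Let $P_x$ be the distribution of the transcript on input $x$. We also use $P_x$ for probabilities of prefixes and for conditional probabilities of continuations.

### 2.2 Differential Privacy

A mechanism $M$ is *$(\epsilon,\delta)$-differentially private* (DP) if $\Pr[M(x)\in S]\le e^\epsilon\Pr[M(x')\in S]+\delta$ for all neighboring $x,x'$ and all sets $S$. We abbreviate $(\epsilon,0)$-DP to $\epsilon$-DP. A protocol is DP if its transcript is. This agrees with [6, Definition 1], since a coalition sees only its own inputs and the transcript.

Let $\mathsf{MSE}(\Pi)=\max_x\mathbb E[(\Pi(x)-|x|)^2]$. We say that $\Pi$ *$\zeta$-approximates* $M$ if, for every $x$, the total variation distance between $\Pi(x)$ and $M(x)$ is at most $\zeta$.

▶ **Definition 1.** *A mechanism with outputs in $\{0,\dots,n\}$ is* monotone *if it outputs $y$ with a probability $G(y\mid s)$ depending only on $s=|x|$, and*
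$$G(y\mid s)\,G(y'\mid s')\ge G(y'\mid s)\,G(y\mid s')\qquad\text{for all }y<y',\ s<s'.\tag{1}$$

The (truncated) *geometric mechanism* [7] adds to $s$ an integer $Z$ with $\Pr[Z=z]\propto e^{-\epsilon|z|}$ and clamps the result to $[0,n]$. It is $\epsilon$-DP, and its MSE is at most
$$V(\epsilon):=\mathrm{Var}[Z]=\frac{2e^\epsilon}{(e^\epsilon-1)^2}\le\frac2{\epsilon^2}.$$
Its probabilities have the form $G(y\mid s)=c_ye^{-\epsilon|y-s|}$, so it is monotone by the convexity of $|\cdot|$.

## 3 Our Protocol Based on Sorting

Consider a row with positions $0,\dots,n+1$, having ♡ at position $0$ and ♣ at position $n+1$. The other cards are called *inner*. For a distribution $\mu$ on positions, we define an operation that costs one shuffle.

> $\mathsf{Draw}(\mu)$: Move the card at a secret position $J\leftarrow\mu$ to the left end, keeping the order of the others. Turn it. If it is ♣, move it to the right end.

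Since cards of equal suit are interchangeable, we may pretend that the two end cards never move. Then drawing an end card changes nothing. A drawn inner ♡ becomes the leftmost inner card, and a drawn inner ♣ becomes the rightmost inner card. The row is *sorted* if all ♡s precede all ♣s. A sorted row stays sorted under any draw.

For $\xi,\zeta\in(0,1]$, we set
$$r=\lceil\log_2(n+1)\rceil,\qquad\theta=\frac{\zeta}{2r},\qquad L=\Big\lceil\ln\frac{8n}{\xi\theta^r}\Big\rceil,\qquad q=\Big\lceil\max\Big\{\frac{96L}{\xi},\frac{(72L)^2}{\xi^2n}\Big\}\Big\rceil,$$
$$\eta=1/q,\qquad T=4nLq,\qquad d=4nL+3L\lceil\sqrt{nq}\,\rceil .$$

> $\mathsf{Sort}$: Perform $T$ draws, each choosing either end with probability $(1-\eta)/2$ and each inner position with probability $\eta/n$. Abort as soon as the numbers of ♡s and ♣s shown differ by $d$.

We first show that this procedure sorts the row almost without leakage.

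▶ **Proposition 2.** *The procedure $\mathsf{Sort}$ has the following properties.*

1. *Its transcript is $(\xi/2)$-DP.*
2. *On every input, it aborts with probability at most $2e^{-L}$.*
3. *Conditioned on any input and any non-aborting transcript, the final row is unsorted with probability at most $\beta:=ne^{-L}\le\xi\theta^r/8$.*

**Proof.** Each inner card is drawn with probability $\eta/n$ wherever it lies, so the identities of the drawn cards are i.i.d. In particular, if $|x|=s$, the suits shown are independent and equal ♡ with probability
$$p_s=\frac12+\eta\Big(\frac sn-\frac12\Big).$$

A complete transcript, aborting or not, with $H$ ♡s and $C$ ♣s has probability $p_s^H(1-p_s)^C$. It satisfies $|H-C|\le d$ and $H+C\le T$. For real $s\in[0,n]$, we have $|p_s-1/2|\le\eta/2$ and $p_s(1-p_s)\ge1/6$. Hence
$$\Big|\frac{\partial}{\partial s}\ln\big(p_s^H(1-p_s)^C\big)\Big|=\frac\eta n\cdot\frac{|H-(H+C)p_s|}{p_s(1-p_s)}\le\frac{3(d+T\eta)}{nq}\le\frac{24L}q+\frac{18L}{\sqrt{nq}}\le\frac\xi2.\tag{2}$$
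This proves the first property.

The expected difference between the two counts is always at most $T\eta=4nL$ in absolute value. An abort therefore requires a deviation of at least $3L\sqrt{nq}$. By Hoeffding's inequality, this has probability at most $2e^{-9L/8}$.

Finally, fix a non-aborting transcript. By (2), $d\le nq/6\le T/2$, so $H\ge(T-d)/2\ge nLq$. Conditioned on the transcript, each draw showing ♡ independently picks a given inner ♡ with probability $\eta/(np_s)\ge1/(nq)$. Thus some inner ♡ is never drawn with probability at most $n(1-1/(nq))^{nLq}\le\beta$. The inner ♡s drawn so far always form a prefix of the inner cards. Once all of them have been drawn, the row is sorted. ◀

Next, let $G$ be a monotone mechanism, and consider the following *ideal experiment* on a sum $s$. Sample $y\leftarrow G(\cdot\mid s)$. For $j=1,\dots,r$, let $b_j$ be the indicator of
$$y\ge m_j:=2^{r-j}+\sum_{i<j}b_i2^{r-i},$$
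flipped independently with probability $\theta$. Let $Q_s$ be the distribution of $b=(b_1,\dots,b_r)$. Then $Q_s(b)\ge\theta^r$ for every $b$. If no flip occurs, $b$ is the binary expansion of $y$. The protocol in Figure 1 reproduces this experiment without ever sampling $y$.

> **Setup and Input:** Arrange the face-down row ♡, $x_1,\dots,x_n$, ♣.
>
> **Sorting:** Run $\mathsf{Sort}$. If it aborts, output $0$.
>
> **Search:** For $j=1,\dots,r$, compute the public function $\varphi(k)=Q_k(b_j=1\mid b_1,\dots,b_{j-1})$ for $0\le k\le n$. Run $\mathsf{Draw}(\mu)$ with
> $$\mu(0)=\varphi(0),\qquad\mu(k)=\varphi(k)-\varphi(k-1)\ \ (1\le k\le n),\qquad\mu(n+1)=1-\varphi(n),$$
> and let $b_j$ be the suit shown.
>
> **Output:** Output $\min\{n,\sum_jb_j2^{r-j}\}$. The row stays face down.

**Figure 1** The protocol $\Pi^G_{\xi,\zeta}$.

▶ **Theorem 3.** *Let $G$ be a monotone $\epsilon$-DP mechanism, and let $\xi,\zeta\in(0,1]$. Then $\Pi^G_{\xi,\zeta}$ is $(\epsilon+\xi)$-DP and $\zeta$-approximates $G$. Moreover,*
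$$\#\mathsf{Card}(\Pi^G_{\xi,\zeta})=n+2\quad\text{and}\quad\#\mathsf{Shuffle}(\Pi^G_{\xi,\zeta})\le T+r=O(nL^2/\xi+L^3/\xi^2).$$

**Proof.** We first check that each $\mu$ is a distribution. Fix $b_1,\dots,b_{j-1}$, and let $w_y>0$ be the probability of these bits given $y$ in the ideal experiment. Multiply (1) by $w_yw_{y'}$ and sum over $y<m_j\le y'$. The result says that $\Pr[y\ge m_j\mid b_1,\dots,b_{j-1}]$ is nondecreasing in the sum. So is $\varphi$, which equals $\theta$ plus $1-2\theta\ge0$ times this probability.

On a sorted row with $s$ inner ♡s, a draw shows ♡ exactly when $J\le s$, which has probability $\varphi(s)$. Since the row stays sorted, the search then produces $b\leftarrow Q_s$.

We now prove privacy. Aborting transcripts are covered by Proposition 2. Let $u$ be a non-aborting transcript of $\mathsf{Sort}$, and let $s=|x|$. By the third property,
$$(1-\beta)Q_s(b)\le P_x(b\mid u)\le Q_s(b)+\beta .$$
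As $Q_s(b)\ge\theta^r$, the ratio $P_x(b\mid u)/Q_s(b)$ lies in $[1-\xi/8,1+\xi/8]$. The ideal experiment is a post-processing of $G$, so it is $\epsilon$-DP. For neighboring $x,x'$, we conclude that
$$\frac{P_x(u,b)}{P_{x'}(u,b)}\le e^{\xi/2}\cdot e^\epsilon\cdot\frac{8+\xi}{8-\xi}\le e^{\epsilon+\xi}.$$

For utility, the output can be coupled with a sample of $G$ so that they differ only after an abort, an unsorted row, or a flip. These events have total probability at most $2e^{-L}+\beta+r\theta\le3\beta+\zeta/2\le\zeta$. ◀

▶ **Corollary 4.** *For every $\epsilon>0$ and $0<\xi<\min\{\epsilon,1\}$, there is an $\epsilon$-DP protocol with $n+2$ cards and MSE at most $V(\epsilon-\xi)+\xi$. For $n\ge2$ and $1/n\le\epsilon\le1$, there is one with MSE at most $3/\epsilon^2$ and $O(\epsilon^{-1}n\ln^6n)$ shuffles.*

**Proof.** Apply Theorem 3 to the geometric mechanism with parameter $\epsilon-\xi$, taking $\zeta=\xi/n^2$. Squared errors are at most $n^2$, so the approximation adds at most $\xi$ to the MSE. For the second claim, take $\xi=\epsilon/10$. Then $L=O(\ln^2n)$ and $1/\xi=O(n)$. ◀

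## 4 Our Protocol Based on a Hidden Bit

We now use four supplementary cards. They form a *probe pair* (♡, ♣) and a *hidden pair* $(A,B)$ of opposite suits. The *bias* of the hidden pair is $v=\Pr[A=♡]-\Pr[A=♣]$, conditioned on the input and the transcript so far.

### 4.1 Operations on the Bias

The first operation has a parameter $\sigma\in[-1,1]$.

> $\mathsf{Mix}(\sigma)$: Apply a shuffle that does nothing with probability $1/2$. Otherwise it exchanges the two pairs, putting the probe ♡ at $A$ with total probability $(1+\sigma)/4$ and at $B$ with total probability $(1-\sigma)/4$. Then completely shuffle the two cards in the probe positions, turn them, and restore the order (♡, ♣).

The order shown is uniform and independent of everything else. Hence $\mathsf{Mix}(\sigma)$ replaces $v$ by $(v+\sigma)/2$.

The second operation depends on a large integer $m$. Let $\gamma\in(0,1/3)$ solve $\big(\frac{1-3\gamma}{1+\gamma}\big)^m=\frac12$. The left side is at most $e^{-3\gamma m}$, so $\gamma\le1/m$.

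> $\mathsf{Halve}(i,a)$, for a suit $a$: Repeatedly draw from the three-card row ♡, $x_i$, ♣ with probabilities $\big(\frac{1-\gamma}2,\gamma,\frac{1-\gamma}2\big)$. As part of the same shuffle, swap $A$ and $B$ if the end card of suit $a$ is drawn. Whenever $a$ is shown, swap $A$ and $B$ publicly. Finish when $a$ has been shown $m$ times. Abort if the two counts differ by $\lceil m^{2/3}\rceil$ before that.

▶ **Lemma 5.** *The operation $\mathsf{Halve}(i,a)$ preserves the suits of its three-card row, and the distribution of its transcript depends only on $x_i$. Given any non-aborting transcript, it halves $v$ if $x_i=a$ and preserves $v$ otherwise. As $m\to\infty$, its abort probability tends to $0$, and the ratio of the probabilities of a transcript under $x_i=0$ and $x_i=1$ tends to $1$ uniformly.*

**Proof.** The row is sorted, so its suits do not change. The suits shown are independent, and each equals $x_i$ with probability $(1+\gamma)/2$.

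The net effect of a draw is to swap $A$ and $B$ exactly when the middle card is drawn and $x_i=a$. Suppose that $x_i=a$ and condition on the transcript. Each of the $m$ draws showing $a$ then swaps the pair independently with probability $2\gamma/(1+\gamma)$. Each such draw multiplies $v$ by $(1-3\gamma)/(1+\gamma)$, so together they halve it.

The probability ratio of a transcript, in either direction, is at most $\big(\frac{1+\gamma}{1-\gamma}\big)^{\lceil m^{2/3}\rceil}$, which tends to $1$. There are at most $3m$ draws, and the expected difference of the counts stays within $3m\gamma\le3$. By Hoeffding's inequality, the abort probability is $\exp(-\Omega(m^{1/3}))$. ◀

▶ **Proposition 6.** *There is $\kappa=\kappa(n)\in(0,1/2]$ with the following property. For every $g:\{0,1\}^n\to[0,1]$, some sequence of $\mathsf{Mix}$ and $\mathsf{Halve}$ operations takes bias $0$ to bias $\kappa g(x)$ on every input $x$, unless it aborts. Only the parameters of $\mathsf{Mix}$ depend on $g$.*

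**Proof.** For $z\in\{0,1\}^n$, running $\mathsf{Halve}(i,z_i)$ for all $i$ multiplies $v$ by
$$\chi_z(x)=2^{-|\{i\,:\,x_i=z_i\}|}.$$
If $\bar z$ is the complement of $z$, then $\chi_z\chi_{\bar z}=2^{-n}$. Multiplying by $\chi_{\bar z}$, running $\mathsf{Mix}(\sigma)$, and multiplying by $\chi_z$ therefore maps
$$v\mapsto2^{-n-1}v+\sigma\chi_z(x)/2.$$

Do this for an enumeration $z^1,\dots,z^{2^n}$ of $\{0,1\}^n$, with parameters $\sigma_1,\dots,\sigma_{2^n}$. The final bias is
$$\frac12\sum_k2^{-(n+1)(2^n-k)}\sigma_k\chi_{z^k}(x).$$
The matrix $(\chi_z(x))_{z,x}$ is the $n$-th tensor power of $\begin{pmatrix}1/2&1\\1&1/2\end{pmatrix}$, so it is invertible. The final bias is thus an invertible linear function of $(\sigma_k)_k$. The image of $[-1,1]^{2^n}$ contains a neighborhood of zero, which proves the claim. ◀

### 4.2 From Biased Coins to Arbitrary Mechanisms

Let $\mathsf{Coin}(g)$ completely shuffle $(A,B)$, run the sequence of Proposition 6, and turn $A$. Unless it aborts, it shows ♡ with probability $(1+\kappa g(x))/2$, whatever was shown along the way.

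▶ **Theorem 7.** *Let $M$ be any mechanism on $\{0,1\}^n$ with a finite range, and let $\xi>0$. There are a protocol with $n+4$ cards that $\xi$-approximates $M$ and a randomized simulator $S$ such that*
$$e^{-\xi}\Pr[S(M(x))=t]\le P_x(t)\le e^\xi\Pr[S(M(x))=t]\tag{3}$$
*for all inputs $x$ and complete transcripts $t$. If $M$ is $\epsilon$-DP with $\epsilon>0$, then for every $\zeta>0$, some $\epsilon$-DP protocol with $n+4$ cards $\zeta$-approximates $M$.*

**Proof.** Let $y_1,y_2,\dots$ list every element of the range $\ell$ times. In an ideal experiment, sample $y\leftarrow M(x)$. Then sample independent suits $z_1,z_2,\dots$, where $z_j=♡$ with probability $(1+\kappa)/2$ if $y_j=y$ and with probability $1/2$ otherwise. Fix $\ell$ so large that the element receiving the most ♡s equals $y$ with probability at least $1-\xi/2$.

Given $z_1,\dots,z_{j-1}$, we have $z_j=♡$ with probability $(1+\kappa g_j(x))/2$, where
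$$g_j(x)=\Pr[y=y_j\mid x,z_1,\dots,z_{j-1}].$$
The function $g_j$ is determined by $M$ and the earlier suits. The protocol generates each $z_j$ by $\mathsf{Coin}(g_j)$ and outputs the element with the most ♡s. After an abort, it outputs a fixed element.

Given $y$, the simulator samples the $z_j$ as in the ideal experiment. It generates the transcript of each $\mathsf{Mix}$ uniformly and that of each $\mathsf{Halve}(i,a)$ as if $x_i=0$. It stops at the first abort.

Both $P_x(t)$ and $\Pr[S(M(x))=t]$ are products of three kinds of factors: the ideal probability of the $z_j$ occurring in $t$, a constant for each $\mathsf{Mix}$, and a factor for each $\mathsf{Halve}$. Only the last kind differs between the two. The number of calls to $\mathsf{Halve}$ is bounded independently of $m$. For large $m$, Lemma 5 therefore gives (3) and an abort probability of at most $\xi/2$.

For the last claim, we may assume $\zeta\le1$. Replace the output of $M$ by a uniform element of its range with probability $\zeta/2$. Every ratio of output probabilities on neighboring inputs is now strictly below $e^\epsilon$, so the new mechanism is $\epsilon'$-DP for some $\epsilon'<\epsilon$. Apply the first claim with $\xi=\min\{\zeta,\epsilon-\epsilon'\}/2$. By (3), the protocol is $(\epsilon'+2\xi)$-DP. ◀

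## 5 Lower Bounds

### 5.1 The Number of Cards for the Sum

▶ **Proposition 8.** *Let $\Pi$ be an $(\epsilon,\delta)$-DP protocol with no supplementary ♡. Then every $P_x$ is within total variation distance $n\delta$ of $P_{\mathbf 0}$, and $\mathsf{MSE}(\Pi)\ge(1-n\delta)n^2/4$. The same holds with ♣ and $P_{\mathbf 1}$. In particular, the MSE bound applies whenever $\#\mathsf{Card}(\Pi)\le n+1$.*

**Proof.** On input $\mathbf 0$, no ♡ is shown. Let $E_i$ be the event that the $i$-th main card is turned in this execution. With the same randomness, the execution on $x$ is identical until a main card with $x_i=1$ is turned.

On the $i$-th unit vector, a ♡ is therefore shown with probability $\Pr[E_i]$, and privacy gives $\Pr[E_i]\le\delta$. A union bound proves the first claim. Hence $P_{\mathbf 0}$ and $P_{\mathbf 1}$ share mass at least $1-n\delta$. Every output $z$ satisfies $(z^2+(n-z)^2)/2\ge n^2/4$, so averaging the errors on these two inputs proves the MSE bound. The other case is symmetric. ◀

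### 5.2 The Number of Shuffles for the Sum

From now on, protocols are $\epsilon$-DP, so all inputs have the same possible transcripts. When the supplementary cards are ♡ and ♣, we use the following notation. For a possible transcript prefix $t$ that is followed by a turn, let
$$a=P_{\mathbf 0}(♡\mid t)\qquad\text{and}\qquad b=P_{\mathbf 1}(♡\mid t).$$
The *last heart* is the physical card that most recently showed ♡, or the supplementary ♡ if there is none. On input $\mathbf 0$, it is the only ♡ in the deck. The *last club* is defined symmetrically.

A transcript determines a list of actions. To run this list *blindly* is to perform it with independent secret permutations, ignoring the suits that appear. Probabilities attached to a fixed transcript are understood to be conditioned on its public coins.

▶ **Theorem 9.** *Let $\epsilon>0$. Let $\Pi$ be an $\epsilon$-DP protocol with $h$ supplementary cards, $R=\#\mathsf{Shuffle}(\Pi)$, and $\mathsf{MSE}(\Pi)\le n/8$. Then $hR\ge n/2$. If $h=2$, then also $R\ge n/(17\epsilon)$.*

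**Proof.** Choose $x$ uniformly, and let $N$ be the number of main cards that are ever turned. Given the transcript and all secret permutations, the remaining main cards are independent uniform bits. Hence $\mathsf{MSE}(\Pi)\ge\mathbb E[n-N]/4$, and so $\mathbb E[N]\ge n/2$.

Privacy forbids turning a main card before the first shuffle. Every possible transcript is possible on both $\mathbf 0$ and $\mathbf 1$. Thus, from one shuffle until the next (or the end), the number of distinct cards showing a suit is at most the number of supplementary cards of that suit. This gives $N\le hR$ and proves the first claim.

Now let $h=2$. By Proposition 8, the supplementary cards are ♡ and ♣. Let $P$ be the transcript distribution for uniform $x$, and let $c$ be its conditional probability of ♡ at a turn. We claim that every complete transcript $t$ satisfies
$$\mathbb E[2^N\mid t]\le\prod_{\text{turns showing }♡}\frac bc\ \prod_{\text{turns showing }♣}\frac{1-a}{1-c}.\tag{4}$$

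Run the actions of $t$ blindly. The permutations $\omega$ determine which physical cards are turned, and hence determine $N$. Call $\omega$ *compatible* if some input produces $t$ under $\omega$. In that case, exactly a $2^{-N}$ fraction of all inputs do. Therefore
$$\mathbb E[2^N\mid t]=\Pr[\omega\text{ is compatible}]/P(t).$$

Split the suits of $t$ into maximal runs. Compatibility requires that no run of ♣s turns the last heart, and that no run of ♡s turns the last club. The card to be avoided was turned immediately before the run, or is a supplementary card if the run is the first. Its position at that moment is fixed by $t$. The events for different runs thus depend on disjoint sets of shuffles and are independent.

For a run $♣^k$ following a prefix $t'$, the event has probability $P_{\mathbf 0}(♣^k\mid t')$. For a run $♡^k$, it has probability $P_{\mathbf 1}(♡^k\mid t')$. The product of these probabilities is the numerator of (4), and $P(t)$ is its denominator. This proves (4).

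Take logarithms in (4) and apply Jensen's inequality on both sides. With sums ranging over the turns of an execution under $P$,
$$\frac{n\ln2}2\le\mathbb E\sum\Big(c\ln\frac bc+(1-c)\ln\frac{1-a}{1-c}\Big)\le\mathbb E\sum\ln(1+b-a)\le\mathbb E\sum|b-a|.\tag{5}$$
Turns with a certain outcome have $a=b=c$ and contribute zero.

On the other hand, Pinsker's inequality and the chain rule give
$$\mathbb E\sum(b-a)^2\le2\,\mathbb E\sum\big((c-a)^2+(c-b)^2\big)\le\mathrm{KL}(P\|P_{\mathbf 0})+\mathrm{KL}(P\|P_{\mathbf 1})\le\epsilon n.\tag{6}$$
The last step uses convexity, together with $\mathrm{KL}(P_x\|P_{\mathbf 0})\le\epsilon|x|$ and $\mathrm{KL}(P_x\|P_{\mathbf 1})\le\epsilon(n-|x|)$.

At most two distinct cards are turned after each shuffle, so at most $2R$ turns have $a\ne b$. By the Cauchy–Schwarz inequality, (5) and (6) imply $(n\ln2/2)^2\le2R\epsilon n$. Thus $R\ge(\ln2)^2n/(8\epsilon)\ge n/(17\epsilon)$. ◀

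### 5.3 The Number of Cards for Arbitrary Mechanisms

With two supplementary cards, a protocol that barely distinguishes $\mathbf 0$ from $\mathbf 1$ barely distinguishes any inputs, however long it runs.

▶ **Lemma 10.** *Let $\Pi$ be an $\epsilon$-DP protocol whose supplementary cards are ♡ and ♣, and let $\Lambda=e^{2\epsilon n}$. For every input $x$,*
$$\mathrm{KL}(P_{\mathbf 0}\|P_x)\le\Lambda^4(1+\Lambda)^2\,\mathrm{KL}(P_{\mathbf 0}\|P_{\mathbf 1}).$$

**Proof.** By privacy, changing the input arbitrarily changes any conditional probability of a continuation by a factor of at most $\Lambda$. Fix a prefix $t$, and let $c=P_x(♡\mid t)$. We first show that
$$|c-a|\le(1+\Lambda)|b-a|.\tag{7}$$

At the first turn, clearly $a\le c\le b$. Suppose next that $t=t'♣^k$ with $k\ge1$ maximal. The probability that the next card turned is the last club does not depend on the input, and input $\mathbf 1$ shows that it equals $1-b$. Hence $b-c$ is the conditional probability, on input $x$, that the next card is a ♣ other than the last club. On input $\mathbf 0$, this probability is $b-a$.

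Starting from $t'$, run the actions prescribed by $t$ blindly through the next $k+1$ turns. Let $E$ be the event that these turns avoid the last heart of $t'$ and that the final two show different physical cards. Its probability does not depend on the input. On any input, $E$ is necessary for seeing $♣^k$ and then a ♣ other than the last club. On input $\mathbf 0$, it is also sufficient. Thus
$$P_x(♣^k\mid t')\,(b-c)\le\Pr[E]=P_{\mathbf 0}(♣^k\mid t')\,(b-a),$$
so $0\le b-c\le\Lambda(b-a)$. If $t$ ends with ♡, the symmetric argument gives $0\le c-a\le\Lambda(b-a)$. This proves (7).

Turns with a certain outcome contribute to neither divergence, so assume $0<a<1$. The divergence between Bernoulli distributions with means $a$ and $u$ is
$$\mathrm{kl}(a,u)=\int_a^u\frac{w-a}{w(1-w)}\,dw.$$
For $w$ between $a$ and either $b$ or $c$, the denominator is within a factor $\Lambda^2$ of $a(1-a)$. So (7) yields $\mathrm{kl}(a,c)\le\Lambda^4(1+\Lambda)^2\,\mathrm{kl}(a,b)$. The chain rule under $P_{\mathbf 0}$ completes the proof. ◀

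▶ **Theorem 11.** *Let $n\ge2$ be even and $\epsilon>0$. Let $M$ be the $\epsilon$-DP mechanism that outputs $x_1\oplus\dots\oplus x_n$ with probability $p=e^\epsilon/(1+e^\epsilon)$ and its complement otherwise. There is $\zeta=\zeta(n,\epsilon)>0$ such that no $\epsilon$-DP protocol with at most $n+2$ cards $\zeta$-approximates $M$.*

**Proof.** Suppose that such a protocol exists. Implicit constants below depend only on $n$ and $\epsilon$. For an input $z$ of odd weight, the total variation distance between $P_{\mathbf 0}$ and $P_z$ is at least $2p-1-2\zeta$. For small $\zeta$, Proposition 8 thus forces the supplementary cards to be ♡ and ♣.

Let $F$ be the set of transcripts with output $0$. For odd $z$, define a measure $\nu_z$ as $e^\epsilon P_z$ on $F$ and $e^{-\epsilon}P_z$ outside $F$. For any neighbor $x$ of $z$, privacy gives $P_x\le\nu_z$ on $F$ and $P_x\ge\nu_z$ outside $F$. Since $P_x(F)\ge p-\zeta$ and $P_z(F)\le1-p+\zeta$,
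$$\|P_x-\nu_z\|_1=e^\epsilon P_z(F)-P_x(F)+P_x(F^c)-e^{-\epsilon}P_z(F^c)\le(e^\epsilon+2+e^{-\epsilon})\zeta .$$

As $n$ is even, summing along a shortest path from $\mathbf 0$ to $\mathbf 1$ gives $\|P_{\mathbf 0}-P_{\mathbf 1}\|_1=O(\zeta)$. It follows that
$$\mathrm{KL}(P_{\mathbf 0}\|P_{\mathbf 1})\le\sum_t\big(P_{\mathbf 0}(t)-P_{\mathbf 1}(t)\big)\ln\frac{P_{\mathbf 0}(t)}{P_{\mathbf 1}(t)}\le\epsilon n\|P_{\mathbf 0}-P_{\mathbf 1}\|_1=O(\zeta).$$
By Lemma 10 and Pinsker's inequality, $P_{\mathbf 0}$ and $P_z$ are at distance $O(\sqrt\zeta)$. For small $\zeta$, this contradicts the lower bound $2p-1-2\zeta$. ◀

## 6 Removing Non-uniform Shuffles

We finally implement the draws of Section 3 with standard shuffles. A *commitment* encodes $0$ as face-down ♣♡ and $1$ as face-down ♡♣. Swapping its cards negates it, and shuffling them produces a uniform bit.

We use two protocols of Mizuki and Sone [12]. Their AND protocol turns commitments to two bits into a commitment to their conjunction, using two further cards. Their copy protocol turns one commitment into two, using four further cards. Each uses one pile-scramble shuffle of two piles, and the suits it shows are independent of the committed bits. OR follows by negation. A leftover commitment is recycled by shuffling and then turning its two cards.

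▶ **Theorem 12.** *Under the assumptions of Theorem 3, there is an $(\epsilon+2\xi)$-DP protocol with $n+10$ cards that $2\zeta$-approximates $G$. It uses $O(nT^2)$ shuffles, each of which is a pile-scramble shuffle of two piles.*

**Proof.** We add four ♡s and four ♣s and build a draw in three steps.

*Biased bits.* To commit to a bit that is $1$ with probability $0.e_1\dots e_D$ in binary, start from $0$. For $i=D,\dots,1$, take the OR with a fresh uniform bit if $e_i=1$, and the AND otherwise. This uses six cards.

*Controlled swaps.* Given a commitment $(c_1,c_2)$ and cards $u,w$, pile-scramble the piles $(c_1,u)$ and $(c_2,w)$. Turn the first card of each pile, and put the pile showing ♣ first. This swaps $u$ and $w$ exactly when the committed bit is $1$. The order shown is uniform and independent of that bit.

*Draws.* Keep a commitment to a bit $f$, initially $0$. For $j=n+1,\dots,1$, replace $f$ by its OR with a fresh bit that is $1$ with probability $\mu(j)/\sum_{i\le j}\mu(i)$. The denominator is positive, since $\mu(0)>0$ in all our draws. Then copy $f$, and use the copy to control a swap of positions $j-1$ and $j$.

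Let $J$ be the first index at which $f$ becomes $1$, or $0$ if there is none. Then $J$ has distribution $\mu$, and the swaps move the card at $J$ to the left end. At most eight additional cards are in use at any time. The additional suits shown are independent of the input and of all the positions $J$, so they do not affect privacy.

It remains to round the probabilities of the biased bits to $D$ binary digits. This changes the distribution of the suits shown by the draws by at most $\Delta=(T+r)(n+1)2^{-D}$ in total variation. By the proofs of Proposition 2 and Theorem 3, every sequence of suits on which the protocol of Figure 1 halts has probability at least $\pi=4^{-T}\theta^r/2$ on every input.

Choose $D=O(T)$ such that $\Delta\le\xi\zeta\pi/4$. Each transcript probability then changes by a factor in $[1-\xi/4,1+\xi/4]$. This adds at most $\xi$ to the privacy parameter and at most $\zeta$ to the approximation error. Each draw takes $O(nD)$ shuffles. ◀

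Taking $G$ to be the geometric mechanism with parameter $\epsilon/2$, with $\xi=\epsilon/4$ and $\zeta=n^{-2}$, gives the last row of Table 1.
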